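# Inverse Reinforcement Learning with Consistent Evaluation: An Ordinal Reward Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*— Inverse Reinforcement Learning with Evaluation (IRLE) seeks a reinforcement function from an evaluator who can only tell which of two behaviours is better. Its known solution presupposes that such a function exists. In this paper existence is derived from ordinal conditions. The environment is finite, communicating and aperiodic, and the evaluator ranks, for every length, the behaviours that share their first and last states. We assume that some preference is strict, that a common beginning or ending never changes a preference, and that neither the first nor the last transition is decisive by itself. We prove that there are then a discount factor $\gamma>0$ and a non-trivial Markov reinforcement function such that a behaviour with a larger return is always preferred. The discount factor is unique, and the function is unique up to scale, a constant and potential shaping. No lotteries, continuity or separability are assumed. Examples show that the evaluator may still break ties between equal returns, and that both existence and uniqueness can fail if a transition is decisive.**

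## I. Introduction

In Reinforcement Learning (RL) [1], a task is given to an agent as a discounted sum of reinforcements. Writing these numbers down is difficult, and Inverse Reinforcement Learning [2] tries to recover them from an expert who acts optimally.

Silva, Costa and Lima [3] replaced the expert by an evaluator who only compares executions of the task, and named this problem IRL with Evaluation (IRLE). They solved it when the evaluator compares policies and follows a linear function of known features, and they left the relaxation of these conditions to future work. Later methods for learning from human comparisons [4] also start from a hidden reinforcement function.

However, an evaluator is consulted precisely because it cannot state such a function, and some rankings of behaviours correspond to no Markov reinforcement function [5]. One should therefore ask which properties of the comparisons guarantee that there is something to be learned. The axiomatic answers in the RL literature [6]–[8] use preferences between lotteries over behaviours, which an evaluator of single executions does not supply.

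This paper gives an answer that uses only comparisons between feasible behaviours. The main condition is that two behaviours keep their order when the same past or the same future is attached to both. In a finite, communicating and aperiodic environment, if some preference is strict and no first or last transition is decisive, this condition forces additivity over time, Markov reinforcements and a constant discount factor. The resulting return predicts every comparison in which it is not tied, at every length.

Section II fixes the RL model, and Section III reviews IRLE and the known representation results. Section IV states the theorem and its consequences for IRLE. Examples are given in Section V and conclusions in Section VI. The proofs are in the appendix.

## II. Reinforcement Learning

### A. Environment and behaviours

An environment has finite sets $\mathcal S$ of states and $\mathcal A$ of actions, and transition probabilities $T(s'|s,a)$. Let $\mathcal E$ be the set of **transitions** $e=(s,a,s')$ with $T(s'|s,a)>0$. A **behaviour** is a finite sequence $x=e_0e_1\cdots e_{n-1}$ in which each transition starts where the previous one ends. Its length is $|x|=n$, and $xy$ denotes concatenation. A **loop** is a behaviour that ends in its first state. Two behaviours are **parallel** if they have the same first state, last state and length.

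Throughout the paper the environment is **communicating and aperiodic**: there is $d\ge1$ such that any state can be joined to any state by a behaviour of each length $n\ge d$. It is enough that all states are mutually reachable and that the agent can wait in one of them.

### B. Returns

Given a reinforcement function $r:\mathcal E\to\mathbb R$ and a discount factor $\gamma>0$, the **return** of a behaviour is
$$R(x)=\sum_{t=0}^{|x|-1}\gamma^t r(e_t).$$
This is a linear function of the discounted features of $x$, with one indicator feature per transition. We allow $\gamma>1$, which describes an evaluator who cares more about later events.

The pair $(r,\gamma)$ is **trivial** if parallel behaviours always have equal returns. This happens exactly when $r$ is a constant plus a potential shaping term [9]:
$$r(s,a,s')=\eta+\beta(s)-\gamma\beta(s').\tag{1}$$

Indeed, (1) telescopes. Conversely, let $(r,\gamma)$ be trivial, fix a state $o$, and let $\beta(s)$ and $\beta'(s)$ be the returns from $s$ to $o$ in $d$ and $d+1$ steps. Computing the return in $2d+1$ steps in two ways gives $\beta(s)+\gamma^d\beta'(o)=\beta'(s)+\gamma^{d+1}\beta(o)$. So $\beta'-\beta$ is a constant $\eta$, and (1) follows from $\beta'(s)=r(s,a,s')+\gamma\beta(s')$.

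## III. IRL with Evaluation

In [3], each answer of the evaluator becomes a linear constraint on a weight vector, and the Incremental Feasibility algorithm accumulates these constraints. The assumption of a linear evaluator is what keeps the system feasible. Three lines of work bear on that assumption.

The first starts from the von Neumann–Morgenstern axioms on lotteries. Pitis [6], Shakerinava and Ravanbakhsh [7] and Bowling *et al.* [8] add temporal axioms and obtain Markov reinforcements, in general with transition-dependent discounts. Probabilities provide the numerical scale in these results.

The second avoids lotteries and assumes separability, which means that a preference does not depend on what happens at times where two alternatives coincide. Debreu [10] and Koopmans [11] combine conditions of this kind with continuity on a connected space of outcomes. On finite sets separability does not imply additivity [12], and a whole family of cancellation axioms is used [13]. Mackenzie [14] treats countably many atoms using separability, continuity and a condition similar in spirit to Definition 3 below. These results concern product sets, and the behaviours of an environment do not form one.

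The third, which is the closest to ours mathematically, comes from string rewriting. It studies total orders on words that are compatible with concatenation. For two-letter alphabets, such orders have been described through letter weights and position-sensitive weights [15], [16]. We know of no corresponding theorem for a general transition graph. Our uniqueness statement is also related to the identifiability results of Skalse *et al.* [17], where a true reinforcement function is assumed to exist.

## IV. IRL with Consistent Evaluation

We consider the following problem, in which no numerical model of the evaluator is supposed:

> **Given** 1) the possible transitions of an environment; and 2) relative evaluations of parallel behaviours.
>
> **Determine** a discount factor and a non-trivial reinforcement function that the evaluator never contradicts.

### A. Formal definition

*Definition 1 (Evaluator):* An evaluator is a complete and transitive relation $\succeq$ on each class of parallel behaviours, with at least one strict preference. We write $\succ$ for strict preference and $\sim$ for indifference.

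*Definition 2 (Consistency):* The evaluator is consistent if
$$x\succeq y\iff pxq\succeq pyq$$
for all parallel $x,y$ and all $p,q$, possibly empty, for which the concatenations are defined.

*Definition 3 (Decisive transition):* The first transition is decisive if the transitions leaving some state can be split into two non-empty groups, so that every behaviour beginning in the first group is strictly preferred to every parallel behaviour beginning in the second. A decisive last transition is defined likewise, using the transitions that enter a state.

*Definition 4 (Solution):* A solution is a non-trivial pair $(r,\gamma)$, with $\gamma>0$, such that for all parallel $x,y$
$$R(x)>R(y)\ \Longrightarrow\ x\succ y.$$
Equivalently, $x\succeq y$ implies $R(x)\ge R(y)$.

One more notion serves to describe the discount factor. For behaviours $x,y$ with the same first state, $x$ **dominates** $y$, written $x\gg y$, if $xu\succ yv$ whenever $xu$ and $yv$ are parallel. The evaluator is **impatient** if some behaviour dominates another. A **chain** is a sequence $z_1\ll\cdots\ll z_m$ of behaviours of equal length. Let $N_k$ be the largest $m$ such that every state starts a chain of $m$ behaviours of length $k$.

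### B. Existence and uniqueness

*Theorem 1:* In a finite, communicating and aperiodic environment, consider a consistent evaluator for which neither the first nor the last transition is decisive. Then:

1. a solution $(r,\gamma)$ exists;
2. the solutions are exactly the pairs $(\alpha r+r_0,\gamma)$, where $\alpha>0$ and $r_0$ has the form (1);
3. $\gamma<1$ if and only if the evaluator is impatient, and in that case $\gamma=\lim_k N_k^{-1/k}$.

For an impatient evaluator, the proof builds a value function by counting chains. Consistency bounds how much a common past can distort this function, whatever the length of that past. A change of scale then removes the distortion and leaves the recursion $V(e\xi)=r(e)+\gamma V(\xi)$. This step is in the spirit of the rigidity of uniform quasisimilarity groups of the line [18]. The undiscounted case ends with a version of Hölder's argument for ordered groups [19]. Neither result applies directly, since behaviours have no inverses.

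A solution says nothing about behaviours with equal returns, and one further condition settles these. Call the evaluator **Archimedean** if, whenever $x\succ y$ and $u\succ v$, some behaviour contains disjoint occurrences of $u$ (one) and of $y$ (any number) such that replacing them by $v$ and $x$, respectively, does not make it worse.

*Corollary 1:* In such an environment, suppose that neither the first nor the last transition is decisive. There is a pair $(r,\gamma)$ with $x\succeq y\iff R(x)\ge R(y)$ for all parallel $x,y$ if and only if the evaluator is consistent and Archimedean.

### C. Incremental feasibility over behaviours

Table I adapts the idea of accumulating constraints from [3], with $\gamma$ as an additional unknown. The initial constraints fix the scale of $r$ and make it orthogonal to the functions (1).

**TABLE I.** Incremental feasibility over behaviours.

> Take a compact interval $I\subset(0,\infty)$. Let $W_0$ contain the pairs $(r,\gamma)$ such that:
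> - $\gamma\in I$, $\|r\|_2=1$ and $\sum_e r(e)=0$;
> - $\sum_{e\text{ leaving }s}r(e)=\gamma\sum_{e\text{ entering }s}r(e)$ for every $s\in\mathcal S$.
>
> For $n=1,2,\ldots$
> - Query the evaluator on the parallel pairs of length $n$.
> - Obtain $W_n$ from $W_{n-1}$ by adding $R(x)\ge R(y)$ for each answer $x\succeq y$.

*Corollary 2:* Under the conditions of Theorem 1, if $I$ contains the discount factor of the evaluator, then the sets $W_n$ are non-empty and shrink to a single point, which is a solution.

This is a guarantee of convergence only. We make no claim about the number of queries.

## V. Examples

### A. Evaluators that use a return

An evaluator who ranks by a non-trivial return is consistent. With one state, no transition is decisive when $1/2<\gamma<2$, because enough best actions against worst actions compensate for any first or last step. With two actions, all factors $\gamma\le1/2$ give the same lexicographic order. So uniqueness can fail when the first transition is decisive.

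In a general environment, if $(r,1)$ is non-trivial, then no transition is decisive for $(r,\gamma)$ with $\gamma$ near 1. At $\gamma=1$ this is witnessed by finitely many strict inequalities (see the proof of Lemma 1), and these persist by continuity.

### B. An evaluator that is not separable

Take one state and two actions $a,b$. The evaluator prefers more occurrences of $a$, and breaks ties in favour of the larger value of
$$Q(x)=\sum_{t:\,e_t=a}2^{\text{number of }b\text{'s before }t}.$$
Since $Q(xy)=Q(x)+2^{\text{number of }b\text{'s in }x}Q(y)$, it is consistent. No transition is decisive, and a solution is $\gamma=1$, $r(a)=1$, $r(b)=0$. Yet
$$baaa\;a\;ab\ \succ\ aaab\;a\;ba,\qquad baaa\;b\;ab\ \prec\ aaab\;b\;ba.$$
Changing a shared middle step reverses the preference. So the conditions of Theorem 1 imply neither separability nor indifference between equal returns.

### C. A consistent evaluator without a solution

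Take one state and actions $a_0,a_1,a_2,b_0,b_1,b_2$. Let $u_{ij}=i+j$, except that $u_{12}=3.5$. Each step of a behaviour is scored as in Table II, and score sequences are compared lexicographically.

**TABLE II.** Scores of the steps.

| Step | Score |
|---|---|
| $a_i$ immediately followed by $b_j$ | $u_{ij}$ |
| any other $a_i$ | $i-3$ |
| $b_j$ immediately preceded by some $a_i$ | $-4$ |
| any other $b_j$ | $j+5$ |

To check consistency, attach one action at a time, noting that $u_{ij}$ increases strictly in each index.

- Prefixing $b_j$ or appending $a_i$ only adds a common score.
- Prefixing $a_i$ adds a score that orders the old first actions as $\{a_0,a_1,a_2\}<b_0<b_1<b_2$, as their own scores did. Within one of these four classes the remaining comparison is unchanged.
- Appending $b_j$ matters only if the scores agree before the last step. Then either both last scores are $-4$, or both are transformed by one strictly increasing map. If they are equal, so are the new final scores.

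Now $a_1b_0\sim a_0b_1$ and $a_0b_2\sim a_2b_0$. For a solution, adding the corresponding equalities gives $R(a_1b_2)=R(a_2b_1)$. But $a_1b_2e\succ a_2b_1e'$ for all actions $e,e'$, so $r(e)\ge r(e')$ for all $e,e'$. Thus $r$ is constant, and no solution exists. Here the first transition is decisive.

### D. Knowledge transfer

Let the conditions of Theorem 1 hold with $\gamma<1$. On infinite behaviours, the returns of two solutions differ by a positive factor and a function of the first state. Hence all solutions rank policies by expected return in the same way, for every robot whose possible transitions lie in $\mathcal E$. The transition probabilities of that robot play no role. The use of expected return is an additional convention, since comparisons of behaviours do not express an attitude to risk.

## VI. Conclusion

IRLE was first solved by supposing a linear evaluator. We showed that in finite, communicating and aperiodic environments this supposition holds, apart from the breaking of ties, for every consistent evaluator of behaviours without a decisive first or last transition. The discount factor is determined by the comparisons, and the features need not be chosen in advance.

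The result needs consistency at all lengths and answers without noise. Quantitative versions for evaluators that are only approximately consistent, and extensions to environments with irreversible transitions, remain to be studied.

## Appendix

### A. Preliminaries

Fix a state $o$ and a consistent evaluator. If $x\succeq y$ and $x'\succeq y'$, then $xx'\succeq yy'$, strictly if either premise is strict.

If $xu\preceq yv$, a common ending turns this pair into one of any sufficiently large length ending in $o$. So dominance can be tested on extensions that end in $o$ and have lengths in any fixed unbounded set. This gives the following facts.

- **(D1)** The relation $\gg$ is irreflexive and transitive. If $x\gg y$, then $xu\gg yv$. Moreover, $px\gg py$ if and only if $x\gg y$.
- **(D2)** If $x\succeq x'$, then $x'\gg y$ implies $x\gg y$, and $y\gg x$ implies $y\gg x'$.
- **(D3)** If $xe\gg y$ for every transition $e$ that can follow $x$, then $x\gg y$. The same holds for $\ll$.

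Reading all behaviours backwards defines the **reversed** environment and evaluator. Reversal preserves our assumptions, and it turns a solution $(r,\gamma)$ into a solution $(r,1/\gamma)$.

*Lemma 1:* If $(r,\gamma)$ is a solution, the evaluator is impatient if and only if $\gamma<1$.

*Proof:* By non-triviality there are parallel loops $x,y$ at $o$ with $R(x)>R(y)$. If $\gamma<1$, then $xw\gg yw$ for any sufficiently long $w$. If $\gamma\ge1$, take any $p,q$ with the same first state, and extend them to parallel $pu,qv$ ending in $o$. For large $k$ we have $R(qvx^k)>R(puy^k)$, so $p$ does not dominate $q$. ■

Part B proves Theorem 1 for an impatient evaluator. By reversal, it also gives statements 1 and 2 when the reversed evaluator is impatient. Part C gives them in the remaining case. Lemma 1 then completes statement 3.

### B. Proof of Theorem 1 for an impatient evaluator

**Step 1: overlap graphs.** Two behaviours with the same first state *overlap* if neither dominates the other. Transitivity gives:

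- **(S)** If $x,x'$ overlap and $y$ overlaps neither, then $y$ dominates both or is dominated by both.

If $x$ overlaps $y$, then some one-step extension $xe$ overlaps $y$. Otherwise each $xe$ dominates $y$ or is dominated by it, and both kinds occur by (D3). By (D1), the first transition would then be decisive. Repeating this, overlapping behaviours have overlapping extensions of any greater lengths.

Let $\Gamma_k(s)$ be the graph whose vertices are the behaviours of length $k$ from $s$, joined when they overlap. Let $\delta$ be the graph distance, and put $D_k=1+\max_s\operatorname{diam}\Gamma_k(s)$.

The graph $\Gamma_1(s)$ is connected. Otherwise, by (S), the component of an undominated transition would dominate all other transitions, and the first transition would be decisive. By (D1), the extensions of a fixed behaviour by $l$ steps form a copy of some $\Gamma_l(s')$. Lifting a path vertex by vertex therefore gives, for $|x|=|y|$ and $|u|=|v|=l$,
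$$\delta(xu,yv)+1\le(\delta(x,y)+1)D_l.\tag{2}$$
Thus all these graphs are connected, and $D_{k+l}\le D_kD_l$.

**Step 2: heights.** Put $M=2|\mathcal E|^d$. We claim that a behaviour $x$ overlaps at most $M$ members of a chain of behaviours of length $|x|$.

Each such member overlaps some $xw$ with $|w|=d$. If there were more than $M$, one $xw$ would overlap three members $z\ll z'\ll z''$. Choose $z'w'$ parallel to $xw$. By (D1) and (D2), $xw\succeq z'w'$ gives $xw\gg z$, and $xw\preceq z'w'$ gives $xw\ll z''$. Both are contradictions.

Let $h(x)$ be the largest $m\ge 0$ for which there is a chain $z_1\ll\cdots\ll z_m\ll x$. Suppose that $x,y$ overlap and have equal length. In a longest chain below $y$, the members of index greater than $h(x)$ are not dominated by $x$. They do not dominate $x$ either, because $y$ does not. The claim gives $h(y)-h(x)\le M$. Consequently, for any two vertices of $\Gamma_k(s)$,
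$$|h(x)-h(y)|\le M\delta(x,y).\tag{3}$$

Now let $x\ll y$ have equal length, and take a shortest path $x=z_0,\ldots,z_m=y$, so that $m\ge2$. Non-consecutive vertices do not overlap. Applying (S) along the path gives first $z_0\ll z_j$ for $j\ge2$, and then $z_i\ll z_j$ for $j\ge i+2$. There is thus a chain from $x$ to $y$ with $\lfloor m/2\rfloor\ge m/3$ steps. A common prefix preserves both chains and paths. Hence, for every prefix $p$, including the empty one,
$$\tfrac13\delta(x,y)\le h(py)-h(px)\le M\delta(x,y).\tag{4}$$

**Step 3: the discount factor.** Extending each member of a chain by a chain shows that $N_{k+l}\ge N_kN_l$. By (3), $N_k\le MD_k$. Some state starts a chain of at least $D_k/2$ behaviours of length $k$, by Step 2. That state can be reached from every state in $d$ steps, so $D_k\le2N_{k+d}$.

By Fekete's lemma, $N_k^{1/k}$ and $D_k^{1/k}$ have a common limit $\lambda$, with $N_k\le\lambda^k\le D_k$. Impatience gives $N_k\ge2$ for some $k$, so $\lambda>1$. With $\gamma=1/\lambda$,
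$$N_k=\Theta(\gamma^{-k}),\qquad D_k=\Theta(\gamma^{-k}).\tag{5}$$

**Step 4: a value function.** Let $\operatorname{LIM}$ be a Banach limit, that is, a positive, linear, shift-invariant extension of the limit to bounded sequences. For an infinite behaviour $\xi$, let $\xi_k$ be its prefix of length $k$. For $\xi,\xi'$ with the same first state, define
$$V(\xi)=\operatorname{LIM}_k\gamma^kh(\xi_k),\qquad \Delta(\xi,\xi')=\operatorname{LIM}_k\gamma^k\delta(\xi_k,\xi'_k).$$
Both sequences are bounded, by (3) and (5). Either $\xi_k,\xi'_k$ overlap for all $k$ or, after exchanging names if necessary, $\xi_k\ll\xi'_k$ for all large $k$. By (3) in the first case and (4) in the second, for every $p$,
$$\tfrac13\gamma^{|p|}\Delta(\xi,\xi')\le V(p\xi')-V(p\xi)\le M\gamma^{|p|}\Delta(\xi,\xi').\tag{6}$$

Let $J_s$ be the set of values of $V$ on behaviours from $s$. If $\xi_k,\xi'_k$ overlap, then (2), (3) and (5) give $|V(\xi)-V(\xi')|=O(\gamma^k)$. So $V$ is continuous in the product topology, and $J_s$ is compact. Since every $\Gamma_k(s)$ is connected, $J_s$ has no gaps and is an interval.

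This interval has positive length. Indeed, take a chain $z\ll z'\ll z''$ from $s$. Between any $l$-step extensions of $z$ and $z''$ lies a chain of $N_l$ extensions of $z'$. By (5), infinite extensions of $z$ and $z''$ have different values.

For $p$ leading from $s$ to $s'$, define $f_p:J_{s'}\to J_s$ by $f_p(V(\xi))=V(p\xi)$. Comparing (6) with its version for the empty prefix shows that $f_p$ is well defined, with all difference quotients in
$$\big[\gamma^{|p|}/(3M),\ 3M\gamma^{|p|}\big].$$
Also $f_{pq}=f_p\circ f_q$, and the images of the maps $f_p$, with $p$ of length $k$ from $s$, cover $J_s$.

**Step 5: removing the distortion.** There are countably many maps $f_p$, and they are bi-Lipschitz. So they are differentiable and satisfy the chain rule outside a null set. On $J_s$ put
$$\omega_s(t)=\sup_{p\text{ ending in }s}\gamma^{-|p|}f_p'(t)\in[1,3M].$$
For a transition $e$ from $s$ to $s'$, almost everywhere,
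$$\omega_s(f_e(t))f_e'(t)=\sup_p\gamma^{-|p|}f_{pe}'(t)\le\gamma\,\omega_{s'}(t).$$
Reparametrise each $J_s$ by a primitive of $\omega_s$, and keep the names $V,J_s,f_p$. This change is increasing and bi-Lipschitz. Now $f_p'\le\gamma^{|p|}$ almost everywhere, while
$$\theta=\inf_p\operatorname{ess\,inf}\gamma^{-|p|}f_p'$$
is still positive. We show that $\theta=1$.

Otherwise choose $\theta'$ with $\theta'^2<\theta<\theta'$. There are a behaviour $p$, from $s$ to $s'$, and a set $A\subseteq J_{s'}$ of positive measure on which $\gamma^{-|p|}f_p'<\theta'$. Let $t$ be a Lebesgue density point of $A$. For each $k$, choose $w$ of length $k$ from $s'$ such that the image of $f_w$ contains $t$. Extend $w$ by $d$ steps to a behaviour $q$ ending in $s$.

The set $f_q(f_p(A))$ lies within $O(\gamma^k)$ of $t$, and its measure is at least $\theta\gamma^{k+d}$ times that of $f_p(A)$. For large $k$ it therefore meets $A$ in positive measure. On the corresponding subset of $A$, the chain rule gives
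$$\gamma^{-|pqp|}f_{pqp}'<\theta'\cdot1\cdot\theta'<\theta,$$
a contradiction.

Thus $f_e'=\gamma$ almost everywhere, and $f_e(t)=r(e)+\gamma t$ for some number $r(e)$. As $V$ is bounded, it is the infinite-horizon return of $(r,\gamma)$.

If $x\succeq y$, then $h(x\xi_k)\ge h(y\xi_k)$ by (D2). So $V(x\xi)\ge V(y\xi)$, that is, $R(x)\ge R(y)$. The pair is non-trivial, because (1) would make each $J_s$ a point. Hence $(r,\gamma)$ is a solution.

**Step 6: uniqueness.** Let $(r',\gamma')$ be a solution. By Lemma 1, $\gamma'<1$. Its infinite-horizon return $V'$ is non-constant from every state.

If $x\gg y$, then $V'(x\xi)\ge V'(y\xi')$ for all continuations. To see this, truncate both behaviours, join them to $o$ in $d$ steps, and pass to the limit. Each member of a chain of behaviours of length $k$ thus occupies its own range of values, of width $\Theta(\gamma'^k)$. So $N_k\gamma'^k$ is bounded.

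If $x,y$ of length $k$ overlap, each has an extension at least as good as some extension of the other. So $|V'(x\xi)-V'(y\xi')|=O(\gamma'^k)$. Summing along a path gives, for a constant $C$,
$$|V'(\xi)-V'(\xi')|\le C\gamma'^k\big(\delta(\xi_k,\xi'_k)+1\big).\tag{7}$$
Hence $D_k\gamma'^k$ is bounded away from zero. By (5), $\gamma'=\gamma$.

Taking $\operatorname{LIM}$ in (7) and using (6), we find that $V'=\psi_s\circ V$ on behaviours from $s$, with $\psi_s$ Lipschitz. Choose a point $t_0$ at which $\psi_o$ has a derivative $\alpha$. For any $s$ there are, as in Step 5, arbitrarily long $q$ from $o$ to $s$ with $f_q(J_s)$ within $O(\gamma^{|q|})$ of $t_0$. For $t,t'\in J_s$,
$$\psi_s(t)-\psi_s(t')=\gamma^{-|q|}\big[\psi_o(f_q(t))-\psi_o(f_q(t'))\big]\longrightarrow\alpha(t-t').$$
So $V'-\alpha V$ depends only on the first state, and $(r'-\alpha r,\gamma)$ is trivial. Since both pairs are solutions, $\alpha>0$. Conversely, every pair in statement 2 is clearly a solution. ■

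### C. Proof of Theorem 1 when neither direction is impatient

We use a **sorting** fact. If $x,y$ are loops at one state, any product of $i$ copies of $x$ and $k$ copies of $y$ lies, in preference, between $x^iy^k$ and $y^kx^i$. This follows by exchanging adjacent factors.

**Step 1: a unit.** Let $z,z'$ be parallel and start at $o$. Since the reversed evaluator is not impatient, there are parallel $u,v$ with $uz\preceq vz'$. A common prefix makes $u,v$ loops at $o$ of any sufficiently large length.

Let $\mathbf 1$ and $\mathbf 0$ be a best and a worst loop at $o$ of length $n=jd$. For large $j$ we have $\mathbf 1\succ\mathbf 0$ and
$$\mathbf 0z\preceq\mathbf 1z'\quad\text{for all parallel }z,z'\text{ of length }2d\text{ from }o.\tag{8}$$
For large $j$ the reversed form of (8) holds too. Fix such a $j$. Reversing if necessary, we may suppose that $\mathbf{10}\succeq\mathbf{01}$.

A *binary word* $b$ is a product of copies of $\mathbf 0$ and $\mathbf 1$, and $\#b$ is its number of $\mathbf 1$'s. Choose a behaviour $c_s$ of length $d$ from $o$ to each state $s$, and put $\ell=c_o$.

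**Step 2: every change has a finite cost.** For parallel $z,z'$ from $o$, write $z\preceq_Kz'$ if $\mathbf 0^Kz\preceq\mathbf 1^Kz'$. This remains true when $K$ increases. If $z\preceq_Kz'\preceq_{K'}z''$, then $z\preceq_{K+K'}z''$, because
$$\mathbf 0^{K'+K}z\preceq\mathbf 0^{K'}\mathbf 1^Kz'\preceq\mathbf 1^K\mathbf 0^{K'}z'\preceq\mathbf 1^{K+K'}z''.$$

Write $z\lesssim z'$ if $z\preceq_Kz'$ for some $K$, and $z\approx z'$ if this holds in both directions. These relations are transitive and unaffected by a common suffix. Any two loops lying between $\mathbf 0^K$ and $\mathbf 1^K$ are related by $\approx$, since $\mathbf 0^K\mathbf 1^K\preceq\mathbf 1^K\mathbf 0^K$.

Let $b$ be $\mathbf 0^K$ or $\mathbf 1^K$. Both $b\ell^j$ and $\ell^jb$ lie between $\mathbf 0^{K+1}$ and $\mathbf 1^{K+1}$, and by sorting so does $\ell b\ell^{j-1}$. Removing the suffix $\ell^{j-1}$ gives $b\ell\approx\ell b$. Therefore $z\preceq_Kz'$ implies
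$$\mathbf 0^K\ell z\approx\ell\mathbf 0^Kz\preceq\ell\mathbf 1^Kz'\approx\mathbf 1^K\ell z',$$
and so $\ell z\lesssim\ell z'$. Thus the prefix $\ell$ preserves $\approx$.

By (8), $c_sw\approx\ell c_{s'}$ for every $w$ of length $d$ from $s$ to $s'$. Using this $j$ times, every $x$ of length $n$ from $s$ to $s'$ satisfies
$$c_sx\approx\ell^jc_{s'}\approx\mathbf 0c_{s'}.$$
There are finitely many such $x$. Fix one $K$ that witnesses $c_sx\approx\mathbf 0c_{s'}$ for all of them.

Define the *cost* $\kappa(z,z')$ as the least $m\ge0$ for which there is a sequence
$$z=z_0\preceq_1z_1\preceq_1\cdots\preceq_1z_m\preceq z',$$
and as $\infty$ if there is none. It has the following properties.

- **(a)** It satisfies the triangle inequality, and it vanishes if $z\preceq z'$.
- **(b)** A common suffix does not increase it. Nor does the prefix $\mathbf 0$, since $\mathbf{00}z_i\preceq\mathbf{01}z_{i+1}\preceq\mathbf{10}z_{i+1}$.
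- **(c)** If $\kappa(z,z')\le m$, then $z\preceq_mz'$.
- **(d)** $\kappa(\mathbf 1^mz,\mathbf 0^mz)\le m$, by the sequence $z_i=\mathbf 0^i\mathbf 1^{m-i}z$.

Let $\kappa_k$ be the largest cost, in either direction, between $\mathbf 0^Kc_sx$ and $\mathbf 0^{K+k}c_{s'}$, over all $s,s'$ and all $x$ of length $kn$ from $s$ to $s'$. By (a), (d) and the choice of $K$, we have $\kappa_1\le K$. Converting $x$ block by block and using (b) gives $\kappa_k\le kK$.

**Step 3: binary words are ordered by their counts.** We claim that $\#b>\#b'$ implies $b\succ b'$ for binary words of equal length. Suppose that this fails for words with $L$ letters, and put $m=\#b'$. Sorting gives
$$\mathbf 0^{L-m-1}\mathbf 1^{m+1}\preceq b\preceq b'\preceq\mathbf 1^m\mathbf 0^{L-m}.$$
If $\kappa(z,z')\le m+1$, then by (c)
$$\mathbf 0^Lz\preceq\mathbf 0^{L-m-1}\mathbf 1^{m+1}z'\preceq\mathbf 1^m\mathbf 0^{L-m}z',$$
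so $\kappa(\mathbf 0^Lz,\mathbf 0^Lz')\le m$ by (d). Cutting a longer sequence into pieces of at most $m+1$ steps, we obtain
$$\kappa(\mathbf 0^Lz,\mathbf 0^Lz')\le\frac m{m+1}\kappa(z,z')+m.$$

Converting first $L$ blocks of a behaviour and then the rest now gives
$$\kappa_{L+k}\le LK+\frac m{m+1}\kappa_k+m.$$
So all $\kappa_k$ are bounded by an integer $C$. By (a) and (c), all parallel loops $x,y$ at $o$ of length divisible by $n$ satisfy
$$\mathbf 0^{2C+1}\mathbf 0^K\ell\,x\prec\mathbf 1^{2C+1}\mathbf 0^K\ell\,y.$$
This makes the evaluator impatient, a contradiction.

**Step 4: an almost additive function.** Let $x$ lead from $s$ to $s'$ and have length $kn$. A *test* is a pair $(b,b')$ of binary words in which $b'$ has $k$ more letters than $b$. Its *surplus* is $\#b'-\#b$, and its outcome is the comparison of $bc_sx$ with $b'c_{s'}$. Since $\kappa_k$ is finite, (c) provides a test with outcome $\preceq$ and a test with outcome $\succeq$.

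Suppose that $(b,b')$ has outcome $\preceq$, and that the surplus of $(g,g')$ is larger by at least 2. Choose binary words $p,p'$ such that $pg$ and $p'b$ have equal length and $\#(p'b)=\#(pg)+1$. By Step 3,
$$pg\,c_sx\prec p'b\,c_sx\preceq p'b'c_{s'}\prec pg'c_{s'}.$$
So $(g,g')$ has outcome $\prec$.

It follows that there is a least surplus $\rho(x)$ among the tests with outcome $\preceq$. Every surplus at least $\rho(x)+2$ gives $\prec$, and every surplus at most $\rho(x)-1$ gives $\succ$. Long words with about as many $\mathbf 0$'s as $\mathbf 1$'s allow any prescribed surpluses. Comparing $bc_sxy$, $b'c_{s'}y$ and $b''c_{s''}$, where $y$ leads from $s'$ to $s''$, therefore yields
$$|\rho(xy)-\rho(x)-\rho(y)|\le4.\tag{9}$$
By definition, $x\succeq y$ implies $\rho(x)\ge\rho(y)$.

The difference $\rho(x)-\rho(y)$ is unbounded over parallel loops at $o$. Suppose instead that it is at most an integer $C$. Given $x,y$, take a long balanced binary word $p$ and a test $(p\mathbf 0^{C+3},b')$ of surplus $\rho(x)+2$. Then $(p\mathbf 1^{C+3},b')$ has surplus at most $\rho(y)-1$, so
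$$p\mathbf 0^{C+3}\ell x\prec b'\ell\prec p\mathbf 1^{C+3}\ell y.$$
Cancelling $p$ gives $\mathbf 0^{C+3}\ell\ll\mathbf 1^{C+3}\ell$, again a contradiction.

**Step 5: the reinforcement function.** For any behaviour $x$ and $0\le i<n$, let $x^{(i)}$ be its part between the first and the last time congruent to $i$ modulo $n$. Put $\tilde\rho(x)=\sum_i\rho(x^{(i)})$, omitting residues that do not occur. By (9),
$$\tilde\rho(xy)=\tilde\rho(x)+\tilde\rho(y)+O(1).$$

Let $x\succeq y$. For each $i$, a common prefix and suffix, each shorter than $n$, complete the partial blocks of both behaviours. By (9) and monotonicity, $\rho(x^{(i)})\ge\rho(y^{(i)})-O(1)$. Hence $\tilde\rho(x)\ge\tilde\rho(y)-O(1)$. Singling out the term $i=0$ shows that $\tilde\rho(x)-\tilde\rho(y)$ is still unbounded over parallel loops at $o$.

For a loop $z$ at any state, define $\bar\rho(z)=\lim_k\tilde\rho(z^k)/k$. By almost additivity, the limit exists, is within $O(1)$ of $\tilde\rho(z)$, and satisfies $\bar\rho(uv)=\bar\rho(vu)$. It is monotone, because $z\succeq z'$ implies $z^k\succeq z'^k$. For loops at one state, $(zz')^k$ lies between $z^kz'^k$ and $z'^kz^k$, so
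$$\bar\rho(zz')=\bar\rho(z)+\bar\rho(z').$$

Choose a behaviour $\bar c_s$ from each $s$ to $o$. For $x$ from $s$ to $s'$, put
$$R(x)=\bar\rho(c_sx\bar c_{s'})-\bar\rho(c_{s'}\bar c_{s'}).$$
If $y$ leads from $s'$ to $s''$, joining two loops at $o$ and splitting the result at $s'$ gives
$$\bar\rho(c_sx\bar c_{s'})+\bar\rho(c_{s'}y\bar c_{s''})=\bar\rho\big((\bar c_{s'}c_{s'})(y\bar c_{s''}c_sx)\big)=\bar\rho(c_{s'}\bar c_{s'})+\bar\rho(c_sxy\bar c_{s''}).$$
That is, $R(xy)=R(x)+R(y)$. So $R$ is the return of $r(e)=R(e)$ with $\gamma=1$. It is monotone, and it is non-trivial by the unboundedness above. Hence $(r,1)$ is a solution.

**Step 6: uniqueness.** By Lemma 1 and its reversal, every solution has discount factor 1. Let $R'$ be the return of a solution $(r',1)$. As $x,y$ range over parallel loops at $o$, the points
$$\big(R(x)-R(y),\ R'(x)-R'(y)\big)$$
form a subgroup of $\mathbb R^2$. None of them has coordinates of strictly opposite signs. A subgroup spanning the plane meets every open quadrant, so this one lies on a line. By non-triviality its slope $\alpha$ is finite and positive. Any parallel pair extends to a pair of loops at $o$, so $(r'-\alpha r,1)$ is trivial. ■

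### D. Proofs of the corollaries

*Proof of Corollary 1:* An evaluator who ranks by a return is consistent. It is also Archimedean: place one $y$ long before $u$ if $\gamma<1$, long after $u$ if $\gamma>1$, and use many copies of $y$ if $\gamma=1$.

Conversely, take a solution from Theorem 1 and parallel $u,v$ with $R(u)>R(v)$. If $x\succ y$ and $R(x)=R(y)$, every replacement in the Archimedean condition lowers the return, and so makes the behaviour strictly worse. Hence $x\succ y$ implies $R(x)>R(y)$. ■

*Proof of Corollary 2:* By (1), every pair in $W_0$ is non-trivial. So $\bigcap_nW_n$ consists of the solutions in $W_0$. By Theorem 1 there is exactly one, obtained by projecting $r$ orthogonally to the functions (1) and normalising. The sets $W_n$ are compact and nested, so their diameters tend to zero. ■

## References

[1] R. S. Sutton and A. G. Barto, *Reinforcement Learning: An Introduction*. Cambridge, MA: MIT Press, 1998.

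[2] A. Y. Ng and S. Russell, "Algorithms for inverse reinforcement learning," in *Proc. ICML*, 2000.

[3] V. F. da Silva, A. H. R. Costa, and P. Lima, "Inverse reinforcement learning with evaluation," in *Proc. IEEE ICRA*, 2006.

[4] P. Christiano, J. Leike, T. Brown, M. Martic, S. Legg, and D. Amodei, "Deep reinforcement learning from human preferences," in *Proc. NeurIPS*, 2017.

[5] D. Abel, W. Dabney, A. Harutyunyan, M. K. Ho, M. L. Littman, D. Precup, and S. Singh, "On the expressivity of Markov reward," in *Proc. NeurIPS*, 2021.

[6] S. Pitis, "Rethinking the discount factor in reinforcement learning: A decision theoretic approach," in *Proc. AAAI*, 2019.

[7] M. Shakerinava and S. Ravanbakhsh, "Utility theory for sequential decision making," in *Proc. ICML*, 2022.

[8] M. Bowling, J. D. Martin, D. Abel, and W. Dabney, "Settling the reward hypothesis," in *Proc. ICML*, 2023.

[9] A. Y. Ng, D. Harada, and S. Russell, "Policy invariance under reward transformations: Theory and application to reward shaping," in *Proc. ICML*, 1999.

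[10] G. Debreu, "Topological methods in cardinal utility theory," in *Mathematical Methods in the Social Sciences*. Stanford University Press, 1960.

[11] T. C. Koopmans, "Stationary ordinal utility and impatience," *Econometrica*, vol. 28, 1960.

[12] C. H. Kraft, J. W. Pratt, and A. Seidenberg, "Intuitive probability on finite sets," *Annals of Mathematical Statistics*, vol. 30, 1959.

[13] D. Scott, "Measurement structures and linear inequalities," *Journal of Mathematical Psychology*, vol. 1, 1964.

[14] A. Mackenzie, "A foundation for probabilistic beliefs with or without atoms," *Theoretical Economics*, vol. 14, 2019.

[15] U. Martin and E. Scott, "The order types of termination orderings on monadic terms, strings and multisets," *Journal of Symbolic Logic*, vol. 62, 1997.

[16] S. Perlo-Freeman and P. Pröhle, "Scott's conjecture is true, position sensitive weights," in *Proc. Rewriting Techniques and Applications*, 1997.

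[17] J. Skalse, M. Farrugia-Roberts, S. Russell, A. Abate, and A. Gleave, "Invariance in policy optimisation and partial identifiability in reward learning," in *Proc. ICML*, 2023.

[18] B. Farb and L. Mosher, "Quasi-isometric rigidity for the solvable Baumslag–Solitar groups, II," *Inventiones Mathematicae*, vol. 137, 1999.

[19] O. Hölder, "Die Axiome der Quantität und die Lehre vom Mass," *Berichte der Königlich Sächsischen Gesellschaft der Wissenschaften zu Leipzig*, vol. 53, 1901.
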